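# Optimal Approximation for Social Advertising with Overshoot Penalties When Users Accept Two Ads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that sells viral campaigns loses revenue when a campaign falls short of its budget, and it gives service away when a campaign overshoots. Tang and Yuan (2015) expressed this regret as a utility and gave a 1/4-approximation under attention constraints. We study their problem in the independent cascade model with a spread oracle. When every user accepts at least two promoted posts, we give a randomized $(1-1/e-\varepsilon)$-approximation, which is optimal unless NP = RP. It allows any number of advertisers, seeds of any size, any nondecreasing overshoot penalty (including an outright ban), and a choice among several creatives per advertiser. When some users accept only one post, we obtain $3/5-\varepsilon$. In that case a choice of creatives makes the ratio $0.629<1-1/e$ NP-hard, so two is the exact attention limit at which $1-1/e$ becomes attainable in this generality. For the unconstrained problem with attention limits of at least two, we obtain the optimal coefficient on utility with no loss on the attention cost.

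*"Half the money I spend on advertising is wasted; the trouble is I don't know which half."* – attributed to John Wanamaker

## 1. Introduction

In a social advertising campaign, the platform shows a promoted post to a few seed users, and the post then spreads to their friends. The advertiser pays for each engagement up to a budget. Engagements beyond the budget are free, which invites advertisers to understate their budgets. The platform therefore wants each campaign to land close to its budget, while showing each user only a few promoted posts.

Aslay et al. (2015) called the total distance from the budgets the *regret*, and proved that it admits no multiplicative approximation unless P = NP. Tang and Yuan (2015) maximized total budget minus regret instead. They obtained the ratio 1/4, assuming that no single seed exhausts a budget. To our knowledge this remains the best published ratio for their problem.

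Later work changed the objective. Lakhotia and Kempe (2019) reached $1-1/e$ by removing the overshoot penalty, which restores submodularity. Han et al. (2021) studied hard budgets that must also cover payments to seeds, a feature we do not treat, and their ratio decays with the number of advertisers. Zhang et al. (2021) and Ali et al. (2025) considered other regret functions for billboards.

This leaves a basic question: does controlling free-riding make ad allocation harder to approximate than influence maximization?

**Our Results:** The answer is no, provided that users accept two posts. Our algorithms are randomized, are given the diffusion graphs and an exact spread oracle, and run in polynomial time for fixed $\varepsilon>0$.

1. If no user has attention limit exactly one, the budgeted problem has a $(1-1/e-\varepsilon)$-approximation (Theorem 2), and this is optimal (Theorem 1). The overshoot penalty may be any nondecreasing function, even an infinite one. Each advertiser may also submit several creatives, of which the platform runs one.
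2. For arbitrary attention limits the ratio is $3/5-\varepsilon$ (Theorem 2). With unit limits and several creatives, the ratio $0.629$ is NP-hard (Theorem 1).
3. For the unconstrained problem with limits of at least two, expected utility minus cost is at least $(1-1/e-\varepsilon)U(\mathcal O)-C(\mathcal O)$ for every allocation $\mathcal O$ (Theorem 3).

For unit limits and one creative per advertiser, we do not determine the exact ratio. It lies between $3/5$ and $1-1/e$.

The difficulty is that an advertiser must coordinate its seeds to avoid overshooting. The usual method draws one plan per advertiser from a linear program and then resolves conflicts by deleting requests (Feige and Vondrák 2010, Chekuri et al. 2014). Its analysis multiplies the loss from coverage by the loss from conflicts. For attention limit two, the product is $(1-1/e)(1-2/e^2)\approx0.46$.

We instead divide each user's attention in proportion to the requests, as in Kelly (1997), so an advertiser can receive more than it asked for. We measure a share $x$ of a request $y$ by $1-(1-x)^{1/y}$. Coverage is bounded below by a linear function of these quantities (Lemma 2), so correlation across users does no harm. With capacity two, each of them has mean at least $1-1/e$ (Lemma 3). Conflicts therefore cost nothing beyond the loss that coverage already incurs.

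Several supporting tools are borrowed. Reverse reachable sets are due to Borgs et al. (2014), and Lakhotia and Kempe (2019) used them in a linear program. Guessing a core so that the remaining marginals are small follows Kulik et al. (2013). Replacing requests by Poisson variables is related to the scheme of Bruggmann and Zenklusen (2022).

## 2. Preliminaries

### 2.1. Submodular Function

Write $f(S\mid D)=f(S\cup D)-f(D)$. Let $h$ be monotone and submodular with $h(\emptyset)=0$. Its multilinear extension $H(x)$ is the mean of $h(S)$ when $S$ contains each $v$ independently with probability $x_v$. We use two facts from Calinescu et al. (2011):

- $H(\zeta x)\ge\zeta H(x)$ for $\zeta\in[0,1]$.
- $H$ is convex along any direction that raises one coordinate and lowers another equally.

We also use the Efron–Stein inequality (Boucheron et al. 2013). If $X$ is a function of independent variables and $X_j$ does not depend on the $j$th variable, then $\operatorname{Var}X\le\sum_j\mathbb E(X-X_j)^2$. Finally, $\mathbb E(X-\mathbb EX)_+=\mathbb E(\mathbb EX-X)_+\le\frac12\sqrt{\operatorname{Var}X}$.

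### 2.2. Propagation Model

Let $\mathcal V$ be a set of $n$ users. In the topic-aware independent cascade model, each creative has its own edge probabilities. Keep each edge independently with its probability. The spread $\sigma(S)$ is the expected number of users reachable from $S$, including $S$ itself. It is monotone and submodular (Kempe et al. 2003). With a price $\alpha>0$ per engagement, put $f=\alpha\sigma$. Then $\alpha\le f(S)\le\alpha n$ for nonempty $S$.

As in Tang and Yuan (2015), we assume that $\sigma$ can be evaluated exactly. We also need an explicit approximation of it. Fix a small $\delta>0$ with $1/\delta$ an integer. For each creative, sample $M$ graphs. For each sample and each user, record the set $R$ of users who can reach that user. With $\mathcal R$ the resulting multiset, define
$$\hat f(S)=\frac{\alpha}{M}\,\bigl|\{R\in\mathcal R:R\cap S\ne\emptyset\}\bigr|.$$
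By Hoeffding's inequality and a union bound, a polynomial $M$ ensures, with probability at least $1-\delta$, that
$$|\hat f(S)-f(S)|\le\delta\alpha\quad\text{for all creatives and all }S\subseteq\mathcal V.\tag{1}$$

## 3. Problem Statement

Each advertiser $i\in\mathcal A$ has a price $\alpha_i$, a budget $B_i$ and a list of creatives. An allocation $\mathcal S$ selects one creative and a seed set $S_i$ for each advertiser. With $f_i$ the function of the selected creative, the utility is
$$U(\mathcal S)=\sum_i u_i(f_i(S_i)).$$
The payoffs $u_i$ are efficiently computable and may take the value $-\infty$. We call $u_i$ *admissible* if $u_i(0)=0$ and
$$u_i(x)\ge\frac{x}{\tau}\,u_i(\tau)\qquad\text{whenever }0\le x\le\tau\text{ and }u_i(\tau)>0.\tag{2}$$

Every payoff that equals $x$ on $[0,B_i]$ and is nonincreasing on $[B_i,\infty)$ is admissible. The model of Tang and Yuan has one creative per advertiser and $u_i(x)=B_i-|x-B_i|$. Setting $u_i(x)=-\infty$ for $x>B_i$ forbids overshoot.

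Let $d_v(\mathcal S)$ be the number of seed sets that contain $v$. The attention limits $\kappa_v$ and $K$ are nonnegative integers.

### 3.1. Budgeted Social Advertising Problem

> **P.1:** Maximize $U(\mathcal S)$ subject to $d_v(\mathcal S)\le\kappa_v$ for all $v$, and $\sum_v d_v(\mathcal S)\le K$.

**Theorem 1.** *The following hold even when no budget can be exceeded.*

*(a) For any $\varepsilon>0$, it is NP-hard to approximate P.1 within $1-1/e+\varepsilon$, even with one advertiser, one creative and all $\kappa_v=2$.*

*(b) With all $\kappa_v=1$ and several creatives per advertiser, it is NP-hard to approximate P.1 within $0.629$.*

*Proof:* Take $\alpha_i=1$, $B_i=n$ and $u_i(x)=B_i-|x-B_i|$, so that utility is total spread. Part (a) is then the hardness of influence maximization (Feige 1998, Kempe et al. 2003).

For (b), fix a small $\eta>0$ and a large integer $G$. We apply two known gap reductions to the same SAT formula.

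*Coverage market* (Kapralov et al. 2013, Section 2.1, based on Feige 1998). For a constant $N=N(\eta)$, this produces $kN$ items and explicit coverage functions $g_1,\dots,g_N$ on them. Each measures the covered fraction of a universe.

- In the YES case, the items can be partitioned so that every $g_j$ equals 1 on its part.
- In the NO case, $g_j(S)\le1-e^{-|S|/k}+\eta$ for all $j$ and $S$.

The cited bound has the term $1-(1-1/k)^{|S|}$ and applies for $|S|\le c_0k$. Taking $k$ and $c_0$ large gives the form above.

*Label cover* (Barman et al. 2021, Proposition 3.2). For the constant arity $9G+N$, this produces a uniform hypergraph with maps $\pi_{e,i}$ from labels to a set $\Sigma$ of constant size. There is one map for each edge $e$ and vertex $i\in e$.

- In the YES case, some labeling makes all images in each edge equal.
- In the NO case, under every labeling, all but an $\eta$ fraction of edges have pairwise distinct images.

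Vertices become advertisers and labels become creatives. In each edge, call the first $9G$ vertices *solos* and the other $N$ the *crowd*. For each edge $e$ and each map $\xi:\Sigma\to\{1,\dots,10G\}$, create a *block* of $kN$ new items.

An advertiser $i\in e$ running creative $l$ reads the number $\xi(\pi_{e,i}(l))$. The $p$th solo is *active* in the block if it reads $p$. A crowd member is active if it reads a number above $9G$. Put $w=5/8$. A set $S$ of the block's items is worth

- $w|S|/(kN)$ to an active solo,
- $g_j(S)/N$ to the $j$th crowd member, if active,
- zero to everyone else.

Values add across blocks.

To realize these values as spreads, make each item a user. Give it probability-one edges, depending on the creative, to follower users that represent the elements it covers. Replicate followers so that value 1 corresponds to $Q$ followers. Let $K$ be the number of items. Followers have no outgoing edges, and the seeds' own engagements total at most $K$. For a sufficiently large polynomial $Q$, these add at most $\eta$ to the average block value.

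In the YES case, each block has either exactly one active solo or the whole crowd active. The average block value can be made $0.9w+0.1=0.6625$.

In the NO case, fix an allocation and an edge with distinct images. For uniform $\xi$, its vertices are active independently. Let $X$ be the active fraction of the crowd. Then $\mathbb EX=0.1$, and $X$ is independent of the solos.

If no solo is active, the block is worth at most $X$. Otherwise, let active crowd member $j$ hold $ks_j$ items. The block is worth at most
$$w+\frac1N\sum_{j\text{ active}}\bigl(1-e^{-s_j}+\eta-ws_j\bigr)\le w+X(1-w+w\ln w+\eta).$$
No solo is active with probability $(1-\frac1{10G})^{9G}$, which tends to $e^{-0.9}$. Blocks of the remaining edges are worth at most 2 each. As $G\to\infty$ and $\eta\to0$, our bound on the average block value tends to
$$0.1e^{-0.9}+(1-e^{-0.9})\bigl(w+0.1(1-w+w\ln w)\bigr)<0.4164.$$
Finally, $0.4164/0.6625<0.629$. $\Box$

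### 3.2. Unconstrained Social Advertising Problem

Here attention limits are replaced by a cost
$$C(\mathcal S)=\sum_v c_v(d_v(\mathcal S))+c_0\Bigl(\sum_v d_v(\mathcal S)\Bigr).$$
Each $c_v$ is convex and nondecreasing, and $c_0$ is nondecreasing. Tang and Yuan use $c_v(d)=\lambda_1e^{(d-\kappa_v)_+}$ and $c_0(d)=\lambda_2e^{(d-K)_+}$.

> **P.2:** Maximize $U(\mathcal S)-C(\mathcal S)$.

## 4. Budgeted Social Advertising Problem

We first replace seed sets by fractional plans. Until the proof of Theorem 2, we assume (1). Fix an advertiser and omit its index.

A *type* $q$ consists of a creative, a *core* $D\subseteq\mathcal V$ and a *target* $\tau$. We require $1\le|D|\le\delta^{-2}$, $u(\tau)>0$, and $\tau=(1+\delta)^jf(D)\le\alpha n$ for an integer $j\ge0$. There are polynomially many types.

Let $\mathcal R_D$ consist of the members of $\mathcal R$ that are disjoint from $D$, and write $y(R)=\sum_{v\in R}y_v$. A *plan* of type $q$ is a pair $(y,z)\in[0,1]^{\mathcal V}\times[0,1]^{\mathcal R_D}$ satisfying
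$$y_v=1\ \ (v\in D),\qquad y_v=0\ \ \text{if }f(v\mid D)>\delta^2\tau,\qquad z_R\le y(R),$$
$$(1-2\delta)\tau\le f(D)+\frac\alpha M\sum_{R\in\mathcal R_D}z_R\le\tau.\tag{3}$$
The plans of type $q$ form a polytope $P_q$. We call $y_v$ the *request* for user $v$.

**Lemma 1.** *If $u(f(O))>0$, there is a type with $u(\tau)\ge(1-\delta)u(f(O))$ that has a plan with $y=\mathbf 1_O$.*

*Proof:* Order $O$ greedily by marginal value, and let $D$ be its first $\min\{|O|,\delta^{-2}\}$ members. Submodularity gives $f(v\mid D)\le\delta^2f(D)$ for all $v\in O$. Let $\tau$ be the largest number $(1+\delta)^jf(D)$ not exceeding $f(O)$. The bound on $u(\tau)$ follows from (2).

With $z=0$, the middle term of (3) is $f(D)\le\tau$. With $z_R=\min\{1,y(R)\}$, it is
$$f(D)+\hat f(O\mid D)\ge f(O)-2\delta\alpha\ge(1-2\delta)\tau.$$
Some point on the segment between these two choices satisfies (3). $\Box$

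Define the *service* that a share $x\in[0,1]$ gives to a request $y\in(0,1]$ by
$$b(x,y)=1-(1-x)^{1/y}.$$
It is concave in $x$, and $b(0,y)=0$.

**Lemma 2.** *For every plan there are weights $m_v\ge0$ on the support of $y$, with total at least $(1-2\delta)\tau$, and a monotone submodular $h:2^{\mathcal V}\to[0,\tau]$ with $h(\emptyset)=0$, such that:*

*(a) Every $x\in[0,1]^{\mathcal V}$ that vanishes outside the support of $y$ satisfies*
$$H(x)\ge\sum_{v:y_v>0}m_v\,b(x_v,y_v)-3\delta\tau.$$

*(b) Every subset $S$ of the support of $y$ can be efficiently trimmed to a set $S'\subseteq S$ with $h(S)-\delta\tau\le f(S')\le\tau$.*

*Proof:* Order $D$ arbitrarily, and for $v\in D$ let $m_v$ be the marginal value of $v$ over its predecessors. Then $m(D)=f(D)$, and $m(D')\le f(D')$ for all $D'\subseteq D$.

For $v\in R\in\mathcal R_D$, put $\omega_{Rv}=z_Ry_v/y(R)$, or zero if $y(R)=0$. Thus $\omega_{Rv}\le y_v$ and $\sum_v\omega_{Rv}=z_R\le1$. For $v\notin D$, put $m_v=\frac\alpha M\sum_{R\ni v}\omega_{Rv}$. The total weight is then the middle term of (3). Define
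$$h(S)=m(S\cap D)+\min\{f(S\mid D),\ \tau-f(D)\}.$$
This function is monotone and submodular, with values in $[0,\tau]$.

(a) Write $b_v=b(x_v,y_v)$, and sample $S$ with independent probabilities $x_v$. Products and sums below run over the support of $y$. By the weighted AM–GM inequality, each $R\in\mathcal R_D$ satisfies
$$\Pr[S\cap R=\emptyset]=\prod_{v\in R}(1-b_v)^{y_v}\le\prod_{v\in R}(1-b_v)^{\omega_{Rv}}\le1-\sum_{v\in R}\omega_{Rv}b_v.$$
Hence $\mathbb E\hat f(S\mid D)\ge\beta$, where $\beta=\sum_{v\notin D}m_vb_v$. By (3), $\beta\le\tau-f(D)$.

Let $X=f(S\mid D)$, $\bar X=\mathbb EX$ and $X_0=\min\{\bar X,\tau-f(D)\}$. By (1), $X_0\ge\beta-2\delta\tau$. Deleting one user from $S$ lowers $X$ by at most $\delta^2\tau$, and by submodularity these decreases sum to at most $X$. Efron–Stein gives $\operatorname{Var}X\le\delta^2\tau\bar X$. If $\bar X>0$, then
$$\mathbb E\min\{X,\tau-f(D)\}\ge\frac{X_0}{\bar X}\,\mathbb E\min\{X,\bar X\}\ge X_0-\frac{\delta X_0}{2}\sqrt{\tau/\bar X}\ge X_0-\frac{\delta\tau}2.$$
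The resulting bound is trivial if $\bar X=0$. Since $b_v=x_v$ on $D$, adding $\mathbb E\,m(S\cap D)$ proves (a).

(b) Start from $S'=S\cap D$. Add the other members of $S$ one at a time, stopping before $f(S'\cup D)$ would exceed $\tau$. Then $f(S')\le\tau$. Each step adds at most $\delta^2\tau$, so
$$f(S'\mid D)\ge\min\{f(S\mid D),\tau-f(D)\}-\delta^2\tau.$$
Submodularity gives $f(S')\ge f(S\cap D)+f(S'\mid D)\ge h(S)-\delta^2\tau$. $\Box$

Lemma 2 lets us treat one user at a time. Suppose a user receives independent requests $y_i\in[0,1]$ with known, finitely supported distributions. Let $\ell=\sum_i\mathbb Ey_i$. A *sharing rule of capacity $k$ and level $\rho$* maps the requests to shares $x_i\in[0,1]$, with $x_i=0$ when $y_i=0$, so that:

- **(S1)** $\sum_ix_i\le k$.
- **(S2)** $\mathbb E[b(x_i,y_i)\mid y_i]\ge\rho$ whenever $y_i>0$.
- **(S3)** Some function $T(y)\ge\sum_ix_i$ has $\mathbb ET\le\ell$, and replacing any $y_i$ by zero lowers $T$ by an amount in $[0,2y_i/\delta]$.

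Property (S3) is needed only for the overall limit $K$. The next lemma is the central step.

**Lemma 3.** *For every real $k\ge\max\{2,\ell\}$, there is a sharing rule of capacity $k$ and level $1-1/e$.*

*Proof:* Let $L=\sum_iy_i$ and $W=L+k-\ell$. For $y_i>0$, set
$$x_i=\min\{1,\ ky_i/W\}.$$
Property (S1) is immediate.

For (S2), we use $e^{-s}\le1/(es)$ for $s>0$, and $-\ln(1-x)\ge2x/(2-x)$. If $x_i<1$, these give
$$(1-x_i)^{1/y_i}\le\frac{y_i}{e}\Bigl(\frac1{x_i}-\frac12\Bigr)=\frac1e\Bigl(\frac Wk-\frac{y_i}2\Bigr)\le\frac{W-y_i}{ek}.$$
The last step uses $k\ge2$. The resulting bound also holds if $x_i=1$. The variable $W-y_i$ is independent of $y_i$ and has mean at most $k$, which proves (S2).

For (S3), the total share is at most $kL/(L+k-\ell)$, taken to be zero at $L=0$. This is concave in $L$, so it is at most $T=\ell+(1-\ell/k)(L-\ell)$. This $T$ has the required properties. $\Box$

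At capacity one, proportional sharing can give a unit request only half of the user. We therefore favor large requests slightly, by an amount that depends on how common they are.

**Lemma 4.** *If $\ell\le1$, there is an efficiently computable sharing rule of capacity 1 and level $3/5-2\delta$.*

*Proof:* For $y>0$, let $\nu_i(y)=(1-\delta)\Pr[y_i=y]$ and $\nu=\sum_i\nu_i$. Put
$$d=1-\sum_y\nu(y)y\ge\delta,\qquad\mu=\sum_y\nu(y)y^2\le1.$$
Set $\gamma=1/3$ if $\mu\le0.55$, and $\gamma=0.3$ otherwise. Let $\varphi(y)=y/(1-\gamma y)$.

*The rule.* Consider the following auxiliary experiment. For each $y>0$, advertiser $i$ receives a Poisson number of clocks marked $y$, with mean $\nu_i(y)$. Each rings after an independent exponential time of rate $\varphi(y)$. A dummy has one clock of rate $d$. Let $Z_i$ be the total rate of $i$'s clocks, and let $Z=d+\sum_iZ_i$.

By the Mecke formula for Poisson processes, the density of the event that $i$'s first clock has mark $y$ and rings at time $t$ is
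$$\nu_i(y)\,\varphi(y)e^{-\varphi(y)t}\,\mathbb Ee^{-Z_it}.\tag{4}$$
Its integral is at most $\Pr[y_i=y]$. So, independently for each $i$, we can couple $y_i$ with the experiment as follows. If $i$ has a clock, $y_i$ is the mark of its first clock. Otherwise, $y_i$ is drawn from the leftover probability mass with fresh randomness.

Define $x_i$ as the conditional probability, given all requests, that $i$ owns the first clock overall. This gives (S1).

Given the marks of advertiser $j$'s clocks, its first ringing time is independent of which clock rings. So, given $y_j$, it has no ring by time $t$ with probability $\mathbb E[e^{-Z_jt}\mid y_j]$. Fix $y>0$ and write $\varphi=\varphi(y)$. Integrating (4) shows that $i$'s share when it requests $y$ is
$$x_i=(1-\delta)\,\mathbb E\Bigl[\frac{\varphi}{\varphi+Z}\Bigm|(y_j)_{j\ne i}\Bigr].\tag{5}$$
Here $Z_i$ has its unconditional distribution.

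*A moment bound.* We have $\mathbb Ee^{-Zt}=e^{-\Lambda(t)}$, where
$$\Lambda(t)=d\cdot t+\sum_{y'}\nu(y')\bigl(1-e^{-\varphi(y')t}\bigr).$$
Convexity gives $e^{-\Lambda(t)}\ge e^{-t}(1+t-\Lambda(t))$. For $\theta\in(0,1]$, multiply by $e^{-(1/\theta-1)t}$ and integrate over $t\ge0$:
$$\mathbb E\frac1{Z+1/\theta-1}\ge\theta-\theta^2\sum_{y'}\nu(y')\frac{(\gamma-\theta)y'^2}{1+(\theta-\gamma)y'}\ge\theta-\theta^2\mu\,\frac{\gamma-\theta}{1+\theta-\gamma}.\tag{6}$$
The second inequality holds for either sign of $\gamma-\theta$.

*Property (S3).* Let $T=\sum_ix_i$. Taking $\theta=1$ in (6) shows that the dummy wins with probability $\mathbb E[d/Z]\ge d$. Hence $\mathbb ET\le1-d\le\ell$. Setting $y_i$ to zero removes $i$'s clocks. This lowers $T$ by at most the conditional probability that $i$ beats the dummy, which is at most $\varphi(y_i)/d\le2y_i/\delta$.

*Property (S2).* Let $J(s)=(1+\varphi s)^{1/y}$. By (5) and the concavity of $b$, the expected service is at least $(1-\delta)\bigl(1-\mathbb E[1/J(1/Z)]\bigr)$. We show that $\mathbb E[1/J(1/Z)]\le0.4$.

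The function $J$ is convex. Its tangent at $s_0\in\{1,2\gamma\}$ gives
$$J(s)\ge J(s_0)\frac{s+r}{s_0+r},\qquad r=1-s_0+(s_0-\gamma)y>0.$$
Taking $\theta=r/(1+r)$ in (6) gives
$$\mathbb E\frac Z{1+rZ}\le\frac{1+\mu\psi}{1+r},\qquad\psi=\frac{\gamma-(1-\gamma)r}{(1+r)\bigl(1-\gamma+(2-\gamma)r\bigr)}.$$
It therefore suffices to check that
$$(s_0+r)(1+\mu\psi)\le0.4\,(1+r)J(s_0).\tag{7}$$
When $s_0=2\gamma$, we use
$$J(2\gamma)=\Bigl(\frac{1+\gamma y}{1-\gamma y}\Bigr)^{1/y}\ge e^{2\gamma}\bigl(1+\tfrac23\gamma^3y^2\bigr).$$

- **Case 1:** $\mu\le0.55$ and $y\ge3/4$. Take $s_0=1$. Then $r=2y/3\ge1/2$, so $\psi\le0$. The function $\ln J(1)=\int_{-1/3}^{2/3}(1+ya)^{-1}\,da$ is convex in $y$. At $y=1$ it has value $\ln2.5$ and derivative $0.9-\ln2.5<0$. Thus $J(1)\ge2.5$, and (7) follows.

- **Case 2:** $\mu\le0.55$ and $y<3/4$. Take $s_0=2/3$ and multiply (7) by 3. The right side is at least $3.116+0.779y+0.0769y^2+0.0192y^3$. The left side is
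$$3+y+\mu(1-2y)\,\frac{3(3+y)}{(4+y)(11+5y)},$$
and the fraction is at most $9/44$. For $y\le1/2$, the left side is at most $3.1125+0.775y$, which suffices. For $y>1/2$, it is at most $3+y$. The difference $0.116-0.221y+0.0769y^2+0.0192y^3$ decreases on $[1/2,3/4]$ and exceeds $0.001$ at $3/4$.

- **Case 3:** $\mu>0.55$. Take $s_0=0.6$. The right side of (7) is at least $1.0203+0.2186y+0.0183y^2+0.0039y^3$. The left side is
$$1+0.3y+\mu(0.02-0.21y)\,\frac{1+0.3y}{(1.4+0.3y)(1.38+0.51y)},$$
and the fraction lies in $[0.4,0.52]$. For $y\le2/21$, the left side is at most $1.0104+0.1908y$, which suffices. Otherwise it is at most $1.0044+0.2538y$. Since $y^3\ge2y^2-y$, the difference is at least $0.0159-0.0391y+0.0261y^2$. This quadratic has negative discriminant, so it is positive.

The level is thus at least $3/5-\delta$.

*Computation.* By (4), each $x_i/y_i$ is the integral of an explicit decreasing function bounded by $1.5e^{-\delta t}$. Quadrature approximates it from below within $\delta$ in polynomial time. Since $\partial b/\partial x\le1/y$, this lowers the level by at most $\delta$. Properties (S1) and (S3) persist, with $T$ still the exact total. $\Box$

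We now assemble the algorithm. Assume $K\ge1$. Call an advertiser *heavy* if it has more than $\delta^4K$ seeds in a fixed optimal allocation, and *light* otherwise. There are fewer than $\delta^{-4}$ heavy advertisers, so we can guess them and their types. For each light advertiser, add the constraint $y(\mathcal V)\le\delta^4K$ to all its polytopes $P_{iq}$.

> **LP:** Maximize $\sum_{i,q}p_{iq}\,u_i(\tau_q)$ subject to:
> - $p_{iq}\ge0$ and $\sum_qp_{iq}\le1$ for each $i$;
> - $p_{iq}=1$ for the guessed type of each heavy advertiser;
> - $(Y^{iq},Z^{iq})\in p_{iq}P_{iq}$ for all $i,q$;
> - $\ell_v:=\sum_{i,q}Y^{iq}_v\le\kappa_v$ for all $v$, and $\sum_v\ell_v\le K$.

The third constraint is linear: multiply the constant terms in the description of $P_{iq}$ by $p_{iq}$.

> **Algorithm 1: Share-and-Trim (subroutine)**
>
> **Input:** An LP solution and a sharing rule for each user. **Output:** An allocation.
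>
> 1. Each advertiser $i$ independently draws type $q$ with probability $p_{iq}$ and requests $y_i=Y^{iq}/p_{iq}$. With the remaining probability it requests nothing.
> 2. Each user $v$ applies its rule to obtain shares $x_{iv}$.
> 3. Multiply all shares by the largest $\zeta\le1$ that makes their total at most $K$.
> 4. While some user has two fractional shares, raise one and lower the other equally until one is integral. Choose the direction randomly so that expectations are preserved. Then do the same with the remaining fractional shares across users. Round a last fractional share to 1 with probability equal to its value.
> 5. Trim each advertiser's seed set as in Lemma 2(b).

Step 4 is randomized pipage rounding (Ageev and Sviridenko 2004, Calinescu et al. 2011). It moves each user's total share to its floor or ceiling and preserves its mean. It also leaves at most $K$ seeds in total.

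**Lemma 5.** *If every rule has level at least $\rho$, then Algorithm 1 returns an allocation with*
$$\mathbb E\,U(\mathcal S)\ge(\rho-8\delta)\sum_{i,q}p_{iq}u_i(\tau_q).$$

*Proof:* We first bound the loss in Step 3. Let $T$ be the sum over users of the functions in (S3), so $\mathbb ET\le K$. Let $T_{-i}$ be its value when $i$'s requests are replaced by zero. For light $i$,
$$0\le T-T_{-i}\le2y_i(\mathcal V)/\delta\le2\delta^3K.$$
The requests of heavy advertisers are deterministic, so Efron–Stein gives
$$\operatorname{Var}T\le\frac4{\delta^2}\sum_{i\text{ light}}\mathbb E\,y_i(\mathcal V)^2\le4\delta^2K^2.$$
Hence $\mathbb E(T-K)_+\le\delta K$.

For light $i$, the variable $T_{-i}$ is independent of $i$'s type and is at most $T$. Conditioned on that type, the mean of $(T-K)_+$ is therefore at most $\delta K+2\delta^3K\le2\delta K$. For heavy $i$ there is nothing to condition on. Since $1-\zeta\le(T-K)_+/K$, the conditional mean of $1-\zeta$ is at most $2\delta$ in both cases.

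Now condition on advertiser $i$ drawing a type with target $\tau$, and take $m$ and $h$ from Lemma 2. The other advertisers are independent of this event. Lemma 2(a) and (S2) give
$$\mathbb E\,H(x_i)\ge\rho(1-2\delta)\tau-3\delta\tau\ge(\rho-5\delta)\tau.$$
Because $H(\zeta x_i)\ge H(x_i)-(1-\zeta)\tau$, Step 3 loses at most $2\delta\tau$ in expectation. By convexity, Step 4 does not lower the mean of $H$. Step 5 then yields a set $S_i'$ with $f_i(S_i')\le\tau$ always, and $\mathbb Ef_i(S_i')\ge(\rho-8\delta)\tau$.

By (2), its expected payoff is at least $(\rho-8\delta)u_i(\tau)$. Summing over types and advertisers proves the lemma. $\Box$

**Theorem 2.** *Consider P.1 in the model of Section 2.2, with admissible payoffs and any numbers of advertisers and creatives. For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm with a spread oracle always returns a feasible allocation, and*

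*(a) $\mathbb E\,U(\mathcal S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$ if no user has $\kappa_v=1$;*

*(b) $\mathbb E\,U(\mathcal S)\ge(3/5-\varepsilon)\,\mathrm{OPT}$ for arbitrary attention limits.*

*Proof:* Sample $\mathcal R$. For every guess whose LP is feasible, solve the LP and run Algorithm 1. Use Lemma 3 with $k=\kappa_v$ when $\kappa_v\ge2$, and Lemma 4 when $\kappa_v=1$. Users with $\kappa_v=0$ receive no requests. Return the best allocation found, counting the empty allocation as a candidate. Feasibility follows from (S1) and Steps 3 and 4.

We may assume that every nonempty seed set in the optimum has positive payoff. If (1) holds, Lemma 1 shows that the LP for the correct guess has value at least $(1-\delta)\mathrm{OPT}$. If (1) fails, the output still has nonnegative utility.

Let $\rho$ be $1-1/e$ in case (a) and $3/5$ in case (b). All rules have level at least $\rho-2\delta$, so Lemma 5 gives
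$$\mathbb E\,U(\mathcal S)\ge(1-\delta)^2(\rho-10\delta)\,\mathrm{OPT}\ge(\rho-12\delta)\,\mathrm{OPT}.$$
Take $\delta=1/\lceil12/\varepsilon\rceil$. The running time is polynomial in the input size, with exponent $O(\varepsilon^{-6})$. $\Box$

For the payoff of Tang and Yuan, let $B=\sum_iB_i$ and let $R^*$ be the minimum regret. Part (a) then bounds the expected regret by $R^*+(1/e+\varepsilon)(B-R^*)$.

## 5. Unconstrained Social Advertising

Lemma 3 allows a fractional capacity, so the LP can choose how much attention to use from each user.

**Theorem 3.** *Consider P.2 in the model of Section 2.2, with admissible payoffs. Assume $c_v(0)=c_v(2)$ for every user, as holds for the exponential cost when $\kappa_v\ge2$. For each fixed $\varepsilon\in(0,1/2)$, a randomized polynomial-time algorithm with a spread oracle satisfies, for every allocation $\mathcal O$,*
$$\mathbb E[U(\mathcal S)-C(\mathcal S)]\ge(1-1/e-\varepsilon)\,U(\mathcal O)-C(\mathcal O).$$
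*Unless NP = RP, the constant $1-1/e$ cannot be increased.*

*Proof:* Emptying the seed sets of $\mathcal O$ that have nonpositive payoff only strengthens the claim, so assume there are none. Guess the total number $K'$ of seeds in $\mathcal O$. Use $K'$ in place of $K$ throughout Section 4, and guess the heavy advertisers and their types as before.

Let $\bar c_v$ be the piecewise linear interpolation of $c_v$, and put $\beta=1-1/e-8\delta$. Remove the constraints $\ell_v\le\kappa_v$ from the LP, and maximize
$$\beta\sum_{i,q}p_{iq}u_i(\tau_q)-\sum_v\bar c_v(\ell_v)-c_0(K').\tag{8}$$
This is still a linear program, because each $\bar c_v$ is convex. If (1) holds, Lemma 1 shows that its value for the correct guess is at least $\beta(1-\delta)U(\mathcal O)-C(\mathcal O)$.

Run Algorithm 1, using Lemma 3 with capacity $k_v=\max\{2,\ell_v\}$. Before Step 4, user $v$ has a total share $s_v\le k_v$. Step 4 rounds it to an adjacent integer with the same mean. The conditional expected cost of $v$ is therefore
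$$\bar c_v(s_v)\le\bar c_v(k_v)=\bar c_v(\ell_v),$$
where the equality holds because $\bar c_v$ is constant on $[0,2]$. The overall cost term is at most $c_0(K')$. By Lemma 5, $\mathbb E[U(\mathcal S)-C(\mathcal S)]$ is at least the value of (8).

Return the best allocation over all guesses, again counting the empty one. The empty allocation has value at least $-C(\mathcal O)$, which covers the case $K'=0$ and the event that (1) fails. The expected value is thus at least $(1-\delta)^2\beta U(\mathcal O)-C(\mathcal O)$. Taking $\delta\le\varepsilon/10$ proves the guarantee.

For optimality, take one advertiser with $\alpha=1$, $B=n$ and the payoff of Tang and Yuan. Use the exponential cost with $\lambda_1=0$ and $\lambda_2=n$. All allocations with at most $K$ seeds have the same cost, and any other allocation is worse than the empty one. A larger constant would therefore beat $1-1/e$ for influence maximization. $\Box$

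Tang and Yuan state their ratio 1/4 for the shifted objective $U-C+\phi$, where $\phi$ may be taken as the maximum cost. Whenever $\phi\ge C(\mathcal O)$ for an optimal $\mathcal O$, Theorem 3 implies the ratio $1-1/e-\varepsilon$ for that objective as well.

## 6. Conclusion

In the independent cascade model with a spread oracle, and with attention limits of at least two, penalizing or forbidding overshoot leaves the approximation threshold at $1-1/e$. With unit limits and a choice of creatives, the threshold is strictly smaller and lies between $0.6$ and $0.629$.

Two questions remain open. The first is whether $1-1/e$ is attainable with unit limits and one creative per advertiser. The second is whether our results extend to general submodular spreads, since Lemma 2 relies on the coverage structure of cascades.

## References

Ageev, A., M. Sviridenko. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combin. Optim.* 8(3).

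Ali, D., S. Banerjee, Y. Prasad. 2025. Approximately bisubmodular regret minimization in billboard and social media advertising. arXiv:2510.09084.

Aslay, C., W. Lu, F. Bonchi, A. Goyal, L. V. S. Lakshmanan. 2015. Viral marketing meets social advertising: Ad allocation with minimum regret. *PVLDB* 8(7).

Barman, S., O. Fawzi, P. Fermé. 2021. Tight approximation guarantees for concave coverage problems. *STACS*. arXiv:2010.00970.

Borgs, C., M. Brautbar, J. Chayes, B. Lucier. 2014. Maximizing social influence in nearly optimal time. *SODA*.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Bruggmann, S., R. Zenklusen. 2022. An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint. *Math. Programming* 191.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6).

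Chekuri, C., J. Vondrák, R. Zenklusen. 2014. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43(6).

Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Feige, U., J. Vondrák. 2010. The submodular welfare problem with demand queries. *Theory of Computing* 6.

Han, K., B. Wu, J. Tang, S. Cui, C. Aslay, L. V. S. Lakshmanan. 2021. Efficient and effective algorithms for revenue maximization in social advertising. *SIGMOD*. arXiv:2107.04997.

Kapralov, M., I. Post, J. Vondrák. 2013. Online submodular welfare maximization: Greedy is optimal. *SODA*. arXiv:1204.1025.

Kelly, F. 1997. Charging and rate control for elastic traffic. *Eur. Trans. Telecommun.* 8(1).

Kempe, D., J. Kleinberg, É. Tardos. 2003. Maximizing the spread of influence through a social network. *KDD*.

Kulik, A., H. Shachnai, T. Tamir. 2013. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Math. Oper. Res.* 38(4).

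Lakhotia, K., D. Kempe. 2019. Approximation algorithms for coordinating ad campaigns on social networks. arXiv:1908.09185.

Tang, S., J. Yuan. 2015. Optimizing ad allocation in social advertising. arXiv:1505.03235.

Zhang, Y., Y. Li, Z. Bao, B. Zheng, H. V. Jagadish. 2021. Minimizing the regret of an influence provider. *SIGMOD*.
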